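\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathsf{D_{KL}}}
\newcommand{\exc}{\mathsf{exc}}
\newcommand{\wh}{\widehat}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Many Graphs Does Distribution Learning Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agnostic learning of $n$-variable Bayes nets in KL divergence. A learner that outputs one tree needs $\tT(n^2/\eps^2)$ samples to come within $\eps$ of the best tree. A learner that mixes exponentially many trees, through a sampler for graph structures, needs only $\tT(n/\eps)$. We determine the whole range between these two. For every fixed indegree, every fixed alphabet size of at least three, and every $K\ge2$, the sample complexity of learning with a mixture of $K$ Bayes nets is
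\[
\tT\Big(\frac n\eps+\frac{n^{3/2}}{\eps\sqrt{\log K}}\Big).
\]
So two nets already give the fast rate in $\eps$, polynomially many are no better than two up to logarithms, and a near-linear number of samples requires $\exp(n/\mathrm{polylog}\,n)$ nets.

The bound for two nets holds with high probability and uses only maximum likelihood structure search. For chordal skeletons it improves the $\tO(n^4/\eps^4)$ agnostic bound of Bhattacharyya, Gayen, George John, Sen and Vinodchandran to $\tO(n^{3/2}/\eps)$. When the candidate edges form a graph of bounded degree, the entire curve can be attained with a structure optimizer alone, without any algorithm for counting structures.
\end{abstract}

\section{Introduction}

A Bayes net describes a distribution on $[k]^n$ by a directed acyclic graph (DAG) and one conditional probability table per node. Real data rarely come from a sparse Bayes net exactly. The natural goal is therefore \emph{agnostic}: given samples from an arbitrary distribution, predict almost as well as the best net in a given class.

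The classical method scores each structure and returns the best one. For trees this is the Chow--Liu algorithm \cite{CL}. Its agnostic sample complexity is $\tT(n^2/\eps^2)$, and no method that returns one tree does better \cite{BGPTV}. The obstacle is that many structures can be nearly tied, and resolving the ties takes many samples.

Bhattacharyya, Gayen, George John, Sen and Vinodchandran \cite{BGGSV} take another route. They run exponential weights over all structures, and implement it with algorithms for counting and sampling spanning trees and acyclic orientations. Their hypothesis is a mixture of exponentially many nets, and its expected excess error is at most $\eps$ after $\tO(n/\eps)$ samples. This hypothesis can be sampled, but its components cannot be listed. A short list of trees, in contrast, can be inspected and supports exact marginal inference.

This leaves open what structure sampling is really needed for. \emph{Does the gain in samples require exponentially many graphs, or would a few well-chosen graphs do?} For bounded regression, a combination of two candidates is already optimal \cite{Aud,GL}, so one might expect the same here. We show that the answer for Bayes nets is different. The gain in $\eps$ needs only two graphs. The last factor of $\sqrt n$ needs nearly exponentially many.

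\section{Our Results}

Throughout, the indegree bound $d\ge1$ is a constant, $n\geq 2$, and $0<\eps\le1$. The notation $\tO$ hides polylogarithmic factors in $n,k,1/\eps,1/\delta$, but not in $K$.

Let $\cG$ be a family of DAGs on $[n]$ with indegree at most $d$. A \emph{$\cG$-net} is a Bayes net on $[k]^n$ whose DAG is in $\cG$. For a target distribution $P$, the \emph{excess} of a hypothesis $\wh Q$ is
\[
\exc(\wh Q)=\kl(P\|\wh Q)-\min_{Q\text{ a }\cG\text{-net}}\kl(P\|Q).
\]
A \emph{$K$-learner} receives i.i.d.\ samples from $P$ and outputs a mixture of at most $K$ $\cG$-nets. Its sample complexity is the number of samples it needs to guarantee $\E\,\exc(\wh Q)\le\eps$ for every $P$.

\begin{theo}[Main theorem]\label{thm:main}
Fix $d\ge1$ and $k\ge3$, and let $\cG$ contain all DAGs of indegree at most $d$. For every $K\ge2$ and every $\eps$ below a small constant, the optimal sample complexity of a $K$-learner is
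\[
\tT\Big(\frac n\eps+\frac{n^{3/2}}{\eps\sqrt{\log K}}\Big).
\]
\end{theo}

The case $d=1$ is that of tree-structured distributions. Table~\ref{tab} shows the resulting picture.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Number of trees & Sample complexity & Reference\\
\midrule
$K=1$ & $\tT(n^2/\eps^2)$ & \cite{Hof,BGPTV}\\
$2\le K\le\mathrm{poly}(n)$ & $\tT(n^{3/2}/\eps)$ & this work\\
$K=2^s$, $1\le s\le n$ & $\tT(n^{3/2}/(\eps\sqrt s))$ & this work\\
unrestricted & $\tT(n/\eps)$ & \cite{BGGSV,CDKS}\\
\bottomrule
\end{tabular}
\caption{Agnostic learning of trees over a fixed alphabet.}\label{tab}
\end{table}

Our upper bounds hold for every family $\cG$ and are algorithmic. We assume a list of $N\le n^{d+1}$ candidate pairs (node, parent set) that includes all pairs used by $\cG$. Given a score for each pair, an \emph{optimizer} returns a DAG in $\cG$ of maximum total score. A \emph{sampler} returns a DAG in $\cG$ with probability proportional to the exponential of its total score. Both run in polynomial time for trees and for orientations of a known chordal skeleton \cite{BGGSV,OS}. As in \cite{BGGSV}, arithmetic operations have unit cost.

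\paragraph{Learning with Two Bayes Nets}

\begin{theo}\label{thm:two}
For every $\cG$ there is a $2$-learner that uses $\tO\big((n^{3/2}+nk^{d+1})/\eps\big)$ samples and satisfies $\exc(\wh Q)\le\eps$ with probability at least $1-\delta$. It makes $O(\log(2/\delta))$ calls to an optimizer and otherwise runs in polynomial time.
\end{theo}

The algorithm fits a maximum likelihood structure to each of a few batches, and averages the two fitted nets that disagree the most. The agnostic PAC bounds of \cite{BGGSV}, for constant $k$, are $\tO(n^4/\eps^4)$ with an exponentially large mixture and $\tO(n^3/(\eps^2\delta^2))$ with one net.

\paragraph{Learning with Many Bayes Nets}

\begin{theo}\label{thm:many}
For every $\cG$ and every $K\ge2$ there are $K$-learners with the following sample complexities:
\begin{enumerate}
\item[(i)] $\tO\Big(\dfrac{nk^{d+1}}{\eps}+\dfrac{n^{3/2}}{\eps\sqrt{\log K}}\Big)$, given an optimizer and a sampler;
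\item[(ii)] $\tO\Big(\dfrac{nk^{d+1}+N}{\eps}+\dfrac{n\sqrt N}{\eps\sqrt{\log K}}\Big)$, given only an optimizer.
\end{enumerate}
Both run in time $K\cdot\mathrm{poly}(n,k,1/\eps,\log K)$, counting oracle calls. The bounds also hold for $K=\infty$, in polynomial time, with a polynomial-time generator as the output.
\end{theo}

If the candidate edges form a graph of bounded degree, then $N=O(n)$ and (ii) matches (i). An optimizer can be much easier to obtain than a sampler. For example, let the DAGs be sets of disjoint edges, indexed by the independent sets of a bipartite graph. Then optimization is a minimum cut problem, while a sampler would give an approximation scheme for \#BIS \cite{DGGJ}.

\paragraph{The Lower Bound}

\begin{theo}\label{thm:lower}
For every $d\ge1$ there is $c_d>0$ such that the following holds. Let $k\ge3$, let $\cG$ contain all DAGs of indegree at most $d$, and let $2\le K\le e^{c_dn}$. Suppose a $K$-learner uses at most $c_dn^{3/2}/(\eps\sqrt{\ln K})$ samples. Then $\E\,\exc(\wh Q)>\eps$ for some target, and $\Pr[\exc(\wh Q)>\eps]\ge3/4$ for some target.
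\end{theo}

The learner may choose its graphs, tables and mixing weights freely, and may use unlimited time. In particular, for $\eps\ge1/\mathrm{poly}(n)$, a polynomial-time learner that lists its trees needs $\widetilde\Omega(\sqrt n)$ times as many samples as one that represents them by a sampler.

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:many}(i) and~\ref{thm:lower}, together with the known $\Omega(n/\eps)$ bound for all learners. The latter follows from \cite[Appendix A]{CDKS} and Pinsker's inequality, and it covers the range $K>e^{c_dn}$.

\section{Our Techniques}

Once the tables are estimated, a DAG becomes a $0/1$ vector $v$ with $n$ ones. The log-likelihood of a point $x$ is then a linear form $\ip{\ell(x)}{v}$ with small coefficients. Everything below uses this sparsity.

\paragraph{Overfitting Pays for Itself}
Averaging two nets gains $\E\ln\cosh(z/2)$ over their mean log-likelihood, where $z$ is their log-likelihood ratio. We show that if maximum likelihood overfits, then independent runs must disagree enough for this gain to cover the loss. A direct Bernstein argument leaves an error equal to the range of $z$ times the logarithm of the number of DAGs, which is about $n^2$. But at resolution $r$ there are only $\exp(\tO(\min\{n,n^2/r^2\}))$ distinguishable DAGs. Scale $r$ therefore costs $\min\{rn,n^2/r\}$, which is at most $n^{3/2}$.

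\paragraph{Subsampling Exponential Weights}
We draw $K$ structures from exponential weights with learning rate $\beta$, using a fresh random subset of the data for each draw. The regret is about $n/\beta$. The $K$ draws reproduce the full mixture, except for structures whose log-likelihood is unusually high by a margin $r\approx(\log K)/\beta$. A drawn structure almost never has such a margin on a point that it was not trained on. So the points with such a margin lie inside a random subset, and the same covering bound limits their total contribution to about $n^2/r$. Balancing the two terms gives $n^{3/2}/\sqrt{\log K}$.

\paragraph{Rare Samples with Many Ties}
For the lower bound, only an $\alpha$ fraction of the samples is informative. Each informative sample has $\Theta(n)$ independent blocks, and each block has two structures whose scores differ by about $\gamma$. Below $1/(\alpha\gamma^2)$ samples, every listed net is wrong on many blocks and loses $\Omega(\gamma n)$. A mixture of $K$ nets can recover only $O(\sqrt{n\log K})$ of this. We take $\gamma\approx\sqrt{(\log K)/n}$.

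\section{Related Works}

The closest work is \cite{BGGSV}. We use its reduction to one add-one net per DAG, and its samplers. Its analysis of exponential weights gives the case $K=\infty$ of Theorem~\ref{thm:many}(i). Our blocks extend the nearly tied triangles that give the lower bound for a single tree in \cite{BGPTV}.

\paragraph{Mixtures of Trees}
Meil\u{a} and Jordan \cite{MJ} introduced finite mixtures of trees. Averages over all trees were studied in \cite{MJa,SZV}. Bagging \cite{Bre} of Chow--Liu trees is a known heuristic \cite{SALGW}. Anandkumar et al.\ \cite{AHHK} study the different problem in which the \emph{target} is a mixture.

\paragraph{Aggregation}
Progressive mixtures are due to Catoni \cite{Cat} and Yang \cite{Yang}. The use of a convexity gain to offset estimation error goes back to Audibert \cite{Aud} and Lecu\'e and Mendelson \cite{LM}. Estimators supported on two candidates appear in \cite{Aud,GL,KRV}; they search the class with a nonlinear objective. We use the offset symmetrization of Liang, Rakhlin and Sridharan \cite{LRS}, and Maurey's covering argument \cite{Zha}. Combining such covers with localization is familiar from \cite{SST}. The number of draws needed to reproduce a tilted average is studied in \cite{CD}. The continuous prior in Theorem~\ref{thm:many}(ii) is analyzed as in \cite{HAK}. Log-loss prediction with a likelihood oracle is studied, in a different model, in \cite{BHS}.

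\section{Open Problems}

\begin{itemize}
\item Theorem~\ref{thm:many} bounds the expected excess. Since the excess can be negative, this does not imply a high-probability bound. Does the whole curve hold with high probability?
\item With only an optimizer and $N\gg n$, our bounds are larger than $\tO(n/\eps)$ by a factor of up to $\sqrt n$. Can this factor be removed?
\item Theorem~\ref{thm:lower} concerns mixtures of nets of the same indegree as the benchmark, over at least three symbols. It does not cover richer components or binary alphabets.
\end{itemize}

\paragraph*{Organization of the paper}
Section~\ref{sec:prelim} sets up notation and the covering bound. Sections~\ref{sec:two}, \ref{sec:many} and~\ref{sec:lower} prove Theorems~\ref{thm:two}, \ref{thm:many} and~\ref{thm:lower}.

\section{Preliminaries}\label{sec:prelim}

Write $L(Q)=\E_{x\sim P}\ln Q(x)$, so that $\kl(P\|Q)=-H(P)-L(Q)$.

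\subsection{Discretization}

Our learners first draw $m_0\ge1$ samples. For each candidate pair $(i,S)$ they compute the add-one table
\[
p_{i,S}(a\mid y)=\frac{\#\{x:x_i=a,\ x_S=y\}+1}{\#\{x:x_S=y\}+k}.
\]
Identify each DAG in $\cG$ with the indicator vector $v\in\{0,1\}^N$ of its $n$ pairs. Let $F$ be the set of these vectors, so $\ln|F|\le n\ln N$. Put
\[
B=\ln(m_0+k)\ge1,\qquad \Lambda=nB,\qquad \ell(x)_{(i,S)}=\ln p_{i,S}(x_i\mid x_S)\in[-B,0].
\]
Then $Q_v(x)=e^{\ip{\ell(x)}{v}}$ is a $\cG$-net with $\ln Q_v(x)\in[-\Lambda,0]$. Write $L(v)=L(Q_v)$, and let $v^*$ maximize $L$ over $F$.

\begin{lem}\label{lem:tables}
We have $\E\,\exc(Q_{v^*})\le nk^{d+1}/(m_0+1)$. For a suitable $m_0=\tO(nk^{d+1}/\eps)$, we also have $\exc(Q_{v^*})\le\eps$ with probability at least $1-\delta$.
\end{lem}

\begin{proof}
It suffices to consider the add-one net on an optimal DAG. The second claim is then the fixed-structure guarantee of \cite{BGPTV}, restated in \cite{BGGSV}. For the first, the excess is a sum over at most $nk^d$ table rows. Each row contributes its KL error times the probability $\pi$ of its parent configuration. A row estimated from $j$ samples has expected error at most $(k-1)/(j+1)$ \cite{Cat}. Finally, $\E[\pi/(j+1)]\le1/(m_0+1)$ for $j\sim\mathrm{Bin}(m_0,\pi)$.
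\end{proof}

Since $\exc(\wh Q)=\exc(Q_{v^*})+L(v^*)-L(\wh Q)$, we now fix the tables and bound $L(v^*)-L(\wh Q)$ using fresh samples.

\subsection{Sparse Approximation}

For a sample size $T$, let $A=2\Lambda^2\ln(4T)\ln N$. Note that $A\ge\Lambda^2$.

\begin{lem}\label{lem:cover}
For every $\rho>0$ there is a set $\cN_\rho\subset\R^N$ with $\ln|\cN_\rho|\le A/\rho^2$ and the following property. For all $\ell_1,\dots,\ell_T\in[-B,0]^N$ and $\theta\in\mathrm{conv}(F)$, some $\theta'\in\cN_\rho$ has $|\ip{\ell_t}{\theta-\theta'}|\le\rho$ for all $t$.
\end{lem}

\begin{proof}
For $\rho\ge\Lambda$ take $\cN_\rho=\{0\}$. Otherwise let $b=\lceil\Lambda^2\ln(4T)/(2\rho^2)\rceil$. Draw $b$ coordinates independently from the probability vector $\theta/n$, and let $\theta'$ be $n/b$ times their count vector. By Hoeffding's inequality, each $t$ fails with probability at most $2e^{-2b\rho^2/\Lambda^2}\le1/(2T)$. There are at most $N^b$ possible vectors $\theta'$, and $b\ln N\le A/\rho^2$.
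\end{proof}

\section{Learning with Two Bayes Nets}\label{sec:two}

Let $w(z)=\min\{z^2,|z|\}$. Define the \emph{disagreement} of $a,b\in F$ by
\[
\Delta(a,b)=\E_{x\sim P}\,w\big(\ip{\ell(x)}{a-b}\big).
\]
For $\varphi(z)=\ln\cosh(z/2)$ and $z>0$, the ratio $\varphi(z)/z^2$ decreases and $\varphi(z)/z$ increases. Since $\varphi(1)>1/9$, we get $\varphi\ge w/9$. Hence
\begin{equation}\label{eq:gain}
L\Big(\frac{Q_a+Q_b}2\Big)=\frac{L(a)+L(b)}2+\E\,\varphi\big(\ip{\ell(x)}{a-b}\big)\ge\frac{L(a)+L(b)}2+\frac{\Delta(a,b)}9 .
\end{equation}

\subsection{Estimation Error and Disagreement}

For a batch $x_1,\dots,x_T$ of samples, let $\mathrm{err}(v)=\frac1T\sum_t\ln Q_v(x_t)-L(v)$. Set $c=1/54$ and $\Gamma=Bn^{3/2}\ln(4T)\ln N$.

\begin{lem}\label{lem:offset}
With probability at least $1-\delta$, all $a,b\in F$ satisfy
\[
\mathrm{err}(a)-\mathrm{err}(b)\le c\,\Delta(a,b)+O\Big(\frac{\Gamma+\Lambda\ln(2/\delta)}T\Big).
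\]
\end{lem}

\begin{proof}
For a pair $(a,b)$, write $z_t=\ip{\ell(x_t)}{a-b}\in[-\Lambda,\Lambda]$. Let $f(z)=z+\frac{2c}3w(z)$. This function is $2$-Lipschitz and $f(0)=0$. For independent uniform signs $\sigma_t$, define
\[
Y=\max_{a,b}\sum_t\Big(\sigma_tf(z_t)-\frac c3w(z_t)\Big).
\]
We first show that there is an absolute constant $C$ such that, for every fixed batch and $u\ge0$,
\begin{equation}\label{eq:Y}
\Pr_\sigma[Y>C(\Gamma+\Lambda u)]\le e^{-u}.
\end{equation}

\emph{Decomposition by scale.} Let $r_j=2^jB\sqrt n$, and let $J\ge1$ be minimal with $r_J\ge\Lambda$. Then $r_J\le2\Lambda$. For $1\le j\le J$, replace $a$ and $b$ by their approximations in $\cN_{r_j/2}$. This gives values $z^j_t$ with $|z^j_t-z_t|\le r_j$. Put
\[
y^0_t=f(z_t),\qquad y^j_t=f(z^j_t)\,\mathbf 1\big[|z^j_t|>2r_j\big],\qquad \xi^j=y^j-y^{j+1}.
\]
Since $y^J=0$, we have $f(z_t)=\sum_{j=0}^{J-1}\xi^j_t$. For $j\ge1$ we have $|y^j_t-f(z_t)|\le6r_j$, and $y^j_t=0$ unless $|z_t|>r_j$.

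It follows that for $j\ge1$, $|\xi^j_t|\le18r_j$, and $\xi^j_t=0$ unless $|z_t|>r_j$. Also $|\xi^0_t|\le\min\{12r_0,6|z_t|\}$. Using $r_0\ge1$ and summing a geometric series,
\begin{equation}\label{eq:links}
\sum_{j=0}^{J-1}\frac{(\xi^j_t)^2}{r_j}\le72\,w(z_t)+648\,w(z_t)=720\,w(z_t).
\end{equation}

\emph{Union bound.} As $(a,b)$ varies, the vector $\xi^j$ takes at most $e^{H_j}$ values, where $H_0=2n\ln N$ and $H_j=10A/r_j^2$ for $j\ge1$. For a fixed vector $\xi$ and $\lambda>0$,
\[
\Pr\Big[\sum_t\sigma_t\xi_t>\frac\lambda2\sum_t\xi_t^2+\frac y\lambda\Big]\le e^{-y}.
\]
Apply this at scale $j$ with $\lambda=c/(1080r_j)$ and $y=H_j+u+\ln J$. By \eqref{eq:links}, the quadratic terms sum to at most $\frac c3\sum_tw(z_t)$. So with probability at least $1-e^{-u}$,
\[
Y\le\frac{1080}c\sum_{j<J}r_j(H_j+u+\ln J)\le\frac{1080}c\Big(2r_0n\ln N+\frac{10A}{r_0}+2\Lambda(u+\ln J)\Big).
\]
This proves \eqref{eq:Y}.

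\emph{Symmetrization.} Let $Z=T\max_{a,b}[\mathrm{err}(a)-\mathrm{err}(b)-c\Delta(a,b)]$. Let $z'_t$ come from an independent batch, with expectation $\E'$. Since $w\ge0$,
\begin{align*}
Z&\le\E'\max_{a,b}\sum_t\Big(z_t+\frac c3w(z_t)-z'_t-c\,w(z'_t)\Big)\\
&=\E'\max_{a,b}\sum_t\Big(f(z_t)-f(z'_t)-\frac c3\big(w(z_t)+w(z'_t)\big)\Big).
\end{align*}
Swapping the $t$-th points of the two batches negates $f(z_t)-f(z'_t)$ and preserves the rest. Random swaps, Jensen's inequality and Cauchy--Schwarz therefore give $\E e^{\lambda Z}\le\E e^{2\lambda Y}$. For $\lambda=1/(4C\Lambda)$, inequality \eqref{eq:Y} bounds this by $2e^{\Gamma/(2\Lambda)}$. By Markov's inequality, $Z\le2C\Gamma+4C\Lambda\ln(2/\delta)$ with probability at least $1-\delta$.
\end{proof}

\begin{lem}\label{lem:sign}
Let $W$ be a sum of independent mean-zero variables, each of absolute value at most $2\Lambda$. Then $\Pr[W\ge-4\Lambda]\ge1/16$.
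\end{lem}

\begin{proof}
Let $\tau^2=\E W^2$. If $\tau\le2\Lambda$, use Chebyshev's inequality. Otherwise $\E W^4\le3\tau^4+4\Lambda^2\tau^2\le4\tau^4$, so H\"older's inequality gives $\E|W|\ge\tau/2$. Then $\tau/4\le\E W_+\le\tau\sqrt{\Pr[W>0]}$.
\end{proof}

\subsection{Learning Guarantees}

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1: the most distant pair.} Let $M=\lceil16\ln(3/\delta)\rceil$.
\begin{enumerate}
\item For $i=0,\dots,M$, draw a batch $S_i$ of $T$ samples. Use the optimizer to find $V_i\in F$ maximizing $\sum_{x\in S_i}\ip{\ell(x)}{v}$.
\item On one more batch of $T$ samples, compute the empirical disagreements $\wh\Delta(V_i,V_j)$.
\item Output $(Q_a+Q_b)/2$ for the pair $a,b\in\{V_0,\dots,V_M\}$ with the largest $\wh\Delta$.
\end{enumerate}}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\mathrm{err}_i$ refer to batch $S_i$. Let $\eta=C'(\Gamma+\Lambda\ln(M/\delta))/T$ for a large absolute constant $C'$. Each of the following holds with probability at least $1-\delta/3$.
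\begin{enumerate}
\item[(a)] For all $i$ and all $v,v'\in F$, $\mathrm{err}_i(v)-\mathrm{err}_i(v')\le c\Delta(v,v')+\eta$. This is Lemma~\ref{lem:offset}.
\item[(b)] Some $i\ge1$ has $\mathrm{err}_i(V_0)-\mathrm{err}_i(v^*)\le\eta$. Indeed, given $S_0$, these $M$ events are independent, and each has probability at least $1/16$ by Lemma~\ref{lem:sign}.
\item[(c)] Every pair $(V_i,V_j)$ has $|\wh\Delta-\Delta|\le\Delta/2+\eta$. This is Bernstein's inequality for variables in $[0,\Lambda]$.
\end{enumerate}
Assume all three, and let $D=\max_{i,j}\Delta(V_i,V_j)$. Optimality of $V_j$ on its batch gives
\[
L(v)-L(V_j)\le\mathrm{err}_j(V_j)-\mathrm{err}_j(v)\qquad\text{for all }v\in F.
\]
For the index $i$ in (b), this yields
\[
L(v^*)-L(V_i)\le[\mathrm{err}_i(V_i)-\mathrm{err}_i(V_0)]+[\mathrm{err}_i(V_0)-\mathrm{err}_i(v^*)]\le cD+2\eta.
\]
It also gives $L(V_i)-L(V_j)\le cD+\eta$ for every $j$. Hence every fitted net has $L(v^*)-L(V_j)\le2cD+3\eta$.

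By (c), the selected pair has $\Delta(a,b)\ge(D-4\eta)/3$. Since $2c=1/27$, inequality \eqref{eq:gain} gives
\[
L(v^*)-L(\wh Q)\le2cD+3\eta-\frac{D-4\eta}{27}\le4\eta.
\]
This is at most $\eps$ for $T=\tO(n^{3/2}/\eps)$. Apply Lemma~\ref{lem:tables} and rescale $\eps$ and $\delta$.
\end{proof}

\section{Learning with Many Bayes Nets}\label{sec:many}

Let $\pi$ be a prior on $\Theta=\mathrm{conv}(F)$, and let $0<\beta\le1$. Given samples $x_1,\dots,x_T$ and $I\subseteq[T]$, write $\ell_t=\ell(x_t)$ and $g_I=\sum_{t\in I}\ell_t$. Define
\[
\pi_I(d\theta)\propto e^{\beta\ip{g_I}{\theta}}\pi(d\theta),\qquad
\Phi(I)=\frac1\beta\ln\int e^{\beta\ip{g_I}{\theta}}\pi(d\theta).
\]
We say that $\pi$ has \emph{cost} $R$ if $\Phi([T])\ge\max_{v\in F}\ip{g_{[T]}}{v}-R/\beta$ for all samples and all $\beta\in(0,1]$.

The uniform prior on $F$ has cost $n\ln N$. The uniform prior on $\Theta$, inside its affine hull, has cost $1+N\ln(T\Lambda)$. To see this, put $\tau=1/(T\Lambda)$. The set $(1-\tau)v+\tau\Theta$ has mass at least $\tau^N$, and on it the score is at least $\ip{g_{[T]}}{v}-1$.

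\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 2: subsampled exponential weights.} The input is $T-1$ samples and an integer $K'$.
\begin{enumerate}
\item Draw $p$ uniformly from $[0,1]$.
\item Independently for $j=1,\dots,K'$, form $I_j$ by keeping each sample with probability $p$, and draw $\theta_j\sim\pi_{I_j}$.
\item Write $\theta_j=\sum_v\lambda_{j,v}v$ as a convex combination of at most $N+1$ points of $F$.
\item Output $\wh Q=\frac1{K'}\sum_{j,v}\lambda_{j,v}Q_v$.
\end{enumerate}}}
\end{center}

By convexity of the exponential,
\begin{equation}\label{eq:amgm}
\wh Q(x)\ge\frac1{K'}\sum_je^{\ip{\ell(x)}{\theta_j}}.
\end{equation}

\subsection{A Leave-One-Out Bound}

\begin{lem}\label{lem:loo}
Suppose that $\pi$ has cost $R$, that $s\ge4\ln(2T\Lambda)$, and that $K'\ge e^{4s}$. Then Algorithm 2 satisfies
\[
T\big(L(v^*)-\E L(\wh Q)\big)\le\frac{R+1}\beta+1+2\Big(1+\frac{10A\beta}s\Big)\ln(2T\Lambda).
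\]
\end{lem}

\begin{proof}
Fix arbitrary $x_1,\dots,x_T$, and let $\wh Q^{-t}$ be the output when $x_t$ is withheld. We show that the right side bounds
\begin{equation}\label{eq:loo}
\max_{v\in F}\ip{g_{[T]}}{v}-\sum_t\E\ln\wh Q^{-t}(x_t).
\end{equation}
The lemma then follows by averaging over i.i.d.\ samples.

Fix $p\in(0,1)$ for now, and let $r=s/\beta$. Write $Z_t(\theta)=\ip{\ell_t}{\theta}\in[-\Lambda,0]$. Let $\nu_t$ be the law of $\theta\sim\pi_I$, where $I$ is a $p$-random subset of $[T]\setminus\{t\}$. Define $c_t\in[-\Lambda,0]$ by
\begin{equation}\label{eq:ct}
\E_{\nu_t}\exp\big(\beta\min\{Z_t-c_t,\,r\}\big)=1.
\end{equation}
A solution exists by continuity. It is unique, because the left side is strictly decreasing in $c_t$ whenever it is below $e^s$. Let $e_t(\theta)=(Z_t(\theta)-c_t-r)_+$ be the part that is clipped off.

\emph{Step 1: the draws attain $c_t$.} Let $\overline W$ be the average, over the $K'$ draws, of the variable in \eqref{eq:ct}. It has mean $1$ and variance at most $e^s/K'$. So $\overline W\ge1-e^{-s}$ except with probability $e^{-s}$. By \eqref{eq:amgm} and the power mean inequality, $\ln\wh Q^{-t}(x_t)\ge c_t+\beta^{-1}\ln\overline W$. In all cases $\ln\wh Q^{-t}(x_t)\ge-\Lambda\ge c_t-\Lambda$. Therefore
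\begin{equation}\label{eq:step1}
\sum_t\E\big[\ln\wh Q^{-t}(x_t)\mid p\big]\ge\sum_tc_t-Te^{-s}\Big(\frac2\beta+\Lambda\Big)\ge\sum_tc_t-\frac1\beta.
\end{equation}

\emph{Step 2: comparison with the potential.} For $t\notin I$, put $Y_{I,t}=\Phi(I\cup\{t\})-\Phi(I)$. By Jensen's inequality,
\[
\E_{\pi_I}e^{\beta(Z_t-e_t)}=e^{\beta Y_{I,t}}\,\E_{\pi_{I\cup\{t\}}}e^{-\beta e_t}\ge\exp\big(\beta Y_{I,t}-\beta\,\E_{\pi_{I\cup\{t\}}}e_t\big).
\]
By \eqref{eq:ct}, the left side averages over $I$ to $e^{\beta c_t}$. Apply Jensen's inequality again and sum over $t$:
\begin{equation}\label{eq:step2}
\sum_tc_t\ge\sum_t\E_IY_{I,t}-\mathcal E(p),\qquad\text{where }\ \mathcal E(p)=\sum_t\E_I\E_{\pi_{I\cup\{t\}}}e_t.
\end{equation}
The sum $\sum_t\E_IY_{I,t}$ is the derivative in $p$ of the expectation of $\Phi$ on a $p$-random subset of $[T]$. Its integral over $[0,1]$ is thus $\Phi([T])-\Phi(\emptyset)=\Phi([T])$.

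\emph{Step 3: the clipped parts are small.} Now let $I$ be a $p$-random subset of all of $[T]$, and let $\theta\sim\pi_I$. Then $p\,\mathcal E(p)=\E\sum_{t\in I}e_t(\theta)$.

Call $(I,\theta)$ \emph{bad} if $Z_t(\theta)>c_t+r/2$ for some $t\notin I$. Given $t\notin I$, the law of $\theta$ is $\nu_t$. So \eqref{eq:ct} and Markov's inequality show that bad pairs have probability at most $Te^{-s/2}$. They contribute at most $T^2\Lambda e^{-s/2}\le1$ to the expectation.

For $\rho\in[r/2,\Lambda]$ and $\theta'\in\cN_{\rho/2}$, define
\[
U(\theta')=\{t:\ip{\ell_t}{\theta'}>c_t+r/2+\rho/2\}.
\]
These sets do not depend on $(I,\theta)$. Let $M(\rho)$ be the largest size of such a set that lies inside $I$, or zero if there is none. We have $\Pr[M(\rho)>y]\le|\cN_{\rho/2}|\,p^y$, and so
\[
\E M(\rho)\le\frac{\ln|\cN_{\rho/2}|+1}{\ln(1/p)}\le\frac{5A}{\rho^2(1-p)}.
\]
Suppose $(I,\theta)$ is not bad, and let $\theta'\in\cN_{\rho/2}$ approximate $\theta$ as in Lemma~\ref{lem:cover}. Then
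\[
\{t:Z_t(\theta)>c_t+r/2+\rho\}\subseteq U(\theta')\subseteq I.
\]
The set on the left is empty for $\rho>\Lambda$, and its size integrates over $\rho\ge r/2$ to $\sum_te_t(\theta)$. Hence $p\,\mathcal E(p)\le1+10A/(r(1-p))$. Together with the trivial bound, this gives
\[
\mathcal E(p)\le\min\Big\{T\Lambda,\ \frac{1+10A/r}{p(1-p)}\Big\}.
\]
Use the first bound within distance $1/(2T\Lambda)$ of the endpoints, and the second elsewhere. We obtain
\[
\int_0^1\mathcal E(p)\,dp\le1+2(1+10A/r)\ln(2T\Lambda).
\]
Now integrate \eqref{eq:step1} and \eqref{eq:step2} over $p$, and use the definition of cost. This gives the claimed bound on \eqref{eq:loo}.
\end{proof}

\subsection{Learning Guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $K'=\lfloor K/(N+1)\rfloor$. If $K'<(2T\Lambda)^{16}$, then $\log K=\tO(1)$, and both claimed bounds allow $\tO(n^{3/2}/\eps)$ samples. In this case use Algorithm 1 with $\delta=\eps/\Lambda$. Its failure event costs at most $\eps$ in expectation.

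Otherwise put $s=\frac14\ln K'=\Omega(\log K)$ and $\beta=\min\{1,\sqrt{Rs/A}\}$. Since $A=\tO(n^2)$, Lemma~\ref{lem:loo} gives
\[
L(v^*)-\E L(\wh Q)=\tO\Big(\frac{R+n\sqrt{R/s}}T\Big).
\]
The two priors above, with Lemma~\ref{lem:tables}, give the two sample bounds.

For $K=\infty$, take $\beta=1$. Output the generator that redraws $p$, $I$, $\theta$ and a component for every point it generates. Its distribution is the average of $\wh Q$ over the algorithm's randomness, for any $K'$. By concavity of $L$, it satisfies Lemma~\ref{lem:loo} for arbitrarily large $s$.

\emph{Running time.} In (i), a draw from $\pi_I$ is one call to the sampler with scores $\beta g_I$. For (ii) we use two standard facts.
\begin{itemize}
\item A linear optimization oracle for a $0/1$ polytope gives, in polynomial time, its affine hull, a separation oracle, and a decomposition of any given point into at most $N+1$ vertices \cite[Chapter 6]{GLS}.
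\item A log-concave density on such a polytope can be sampled to total variation error $\zeta$, in time polynomial in the input size and $\log(1/\zeta)$ \cite{LV}.
\end{itemize}
Here $\pi_I$ is log-linear on $\Theta$, so both facts apply. For finite $K$ take $\zeta=\eps/(K\Lambda)$. A coupling with exact draws changes $\E L(\wh Q)$ by at most $\eps$. For $K=\infty$ take $\zeta=\eps e^{-\Lambda}/2$. Every point has probability at least $e^{-\Lambda}$, so again $L(\wh Q)$ changes by at most $\eps$.
\end{proof}

\section{Lower Bound for Mixtures of Bayes Nets}\label{sec:lower}

Constants in this section may depend on $d$. We use three symbols, called $0,+1,-1$.

\subsection{The Hard Distributions}

Split the variables into $q=\lfloor n/(d+2)\rfloor$ blocks of size $h=d+2$, with fewer than $h$ left over. For $y\in\{\pm1\}^h$, let $\chi_a(y)=\prod_{i\ne a}y_i$. For a sign $b$ and $0<\gamma\le1/8$, define
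\[
p_b(y)=2^{-h}\Big(1+\big(\tfrac14+b\gamma\big)\chi_1(y)+\big(\tfrac14-b\gamma\big)\chi_2(y)+\tfrac38\chi_3(y)\Big)\ge2^{-h}/8.
\]
Any $d$ coordinates are uniform under $p_b$. For $b\in\{\pm1\}^q$, let $P'_b$ be the product of $p_{b_1},\dots,p_{b_q}$, with uniform signs on the leftover variables. The target is
\[
P_b=(1-\alpha)\,\delta_{\mathbf 0}+\alpha P'_b,
\]
where $\delta_{\mathbf 0}$ is the point mass on the all-zero string.

For a distribution $\mu$ on $\{\pm1\}^n$, define the \emph{merit} of a pair $(i,S)$ to be $\ln2-H_\mu(X_i\mid X_S)\ge0$. Let $\mathsf M_\mu(G)$ be the total merit of the pairs of a DAG $G$. Every binary net $Q$ on $G$ satisfies
\begin{equation}\label{eq:merit}
\E_\mu\ln Q\le-n\ln2+\mathsf M_\mu(G),
\end{equation}
with equality when $Q$ uses the conditionals of $\mu$.

Call $(i,S)$ \emph{internal} if $\{i\}\cup S$ consists of $d+1$ variables of one block. Such a pair omits one variable of that block. Define $\wh b(G)\in\{\pm1\}^q$ to be $+1$ on exactly those blocks in which some internal pair of $G$ omits variable $1$. Finally, put
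\[
\iota(\rho)=\tfrac12\big[(1+\rho)\ln(1+\rho)+(1-\rho)\ln(1-\rho)\big],\qquad I^*=\iota(\tfrac38)+\iota(\tfrac14+\gamma).
\]

\begin{lem}\label{lem:blocks}
Every $G\in\cG$ satisfies $\mathsf M_{P'_b}(G)\le qI^*-\frac\gamma2\,\mathrm{dist}(\wh b(G),b)$, where $\mathrm{dist}$ is Hamming distance. Some $G\in\cG$ with a single source has $\mathsf M_{P'_b}(G)=qI^*$.
\end{lem}

\begin{proof}
Under $P'_b$, an internal pair omitting $a\in\{1,2,3\}$ has merit $\iota(\rho_a)$, where $\rho_a$ is the coefficient of $\chi_a$. All other pairs have merit zero. In a topological order, only the last two nodes of a block can have internal pairs, and they omit different variables. So a block contributes at most $I^*$. If $\wh b(G)$ is wrong on it, it contributes at most $\iota(\frac38)+\iota(\frac14-\gamma)$. Since $\iota'(\rho)\ge\rho$, this is at most $I^*-\gamma/2$.

For the second claim, order the variables block by block, with variable $3$ last in its block. Let the second-to-last node use the internal pair omitting $3$. Let the last node omit whichever of $1,2$ has the larger coefficient. Give every other node, except the very first, its predecessor as its only parent.
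\end{proof}

The next lemma limits what one component can gain by specializing to part of the distribution.

\begin{lem}\label{lem:tilt}
If $\kl(\mu\|P'_b)=\kappa$, then every $G\in\cG$ satisfies
\[
\mathsf M_\mu(G)\le\mathsf M_{P'_b}(G)+O(\sqrt{q\kappa}+\kappa).
\]
\end{lem}

\begin{proof}
The merit of an internal pair is a function of the marginal $\mu_j$ on its block. This function takes values in $[0,\ln2]$. It has bounded gradient where all probabilities are at least $2^{-h}/16$. So it differs from its value at $p_{b_j}$ by $O(\|\mu_j-p_{b_j}\|_1)$. Since $P'_b$ is a product over blocks, $\sum_j\kl(\mu_j\|p_{b_j})\le\kappa$. By Pinsker's inequality and Cauchy--Schwarz, the total change over internal pairs is $O(\sqrt{q\kappa})$.

For the other pairs, form $U$ by choosing $d$ random variables from each block and adding the leftover variables. Under $P'_b$, the vector $X_U$ is uniform. The chain rule in a topological order gives
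\[
\sum_{(i,S)\in G:\ \{i\}\cup S\subseteq U}\big(\ln2-H_\mu(X_i\mid X_S)\big)\le|U|\ln2-H_\mu(X_U)\le\kappa.
\]
Each pair that is not internal lies in $U$ with probability at least $\binom h2^{-(d+1)}$. Averaging over $U$ shows that these pairs have total merit $O(\kappa)$.
\end{proof}

\begin{lem}\label{lem:list}
There is a constant $C\ge1$ with the following property. Let $\wh Q$ be a mixture of nets on $G_1,\dots,G_K\in\cG$. Suppose $s=\ln K\le q$, and let $W=\min_j\mathrm{dist}(\wh b(G_j),b)$. Then for the target $P_b$,
\[
\exc(\wh Q)\ge\alpha\Big(\frac\gamma2W-C\sqrt{qs}\Big).
\]
\end{lem}

\begin{proof}
Let $H(\alpha)$ denote binary entropy. Take the single-source DAG of Lemma~\ref{lem:blocks}. Let its source be nonzero with probability $\alpha$, and let every other node be zero exactly when a parent is zero. On nonzero values use the conditionals of $P'_b$. This net has expected log-likelihood
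\begin{equation}\label{eq:bench}
-H(\alpha)+\alpha(-n\ln2+qI^*).
\end{equation}

Now write $\wh Q=\sum_j\lambda_jQ_j$. Let $a_j$ be the probability under $Q_j$ that a fixed source of $G_j$ lies in $\{\pm1\}$. Restrict each table of $Q_j$ to $\{\pm1\}$ and normalize its rows, choosing zero rows arbitrarily. This gives a binary net $Q'_j$ on $G_j$. We have $Q_j(\mathbf 0)\le1-a_j$, and $Q_j\le a_jQ'_j$ on $\{\pm1\}^n$. With $a=\sum_j\lambda_ja_j$,
\[
L(\wh Q)\le(1-\alpha)\ln(1-a)+\alpha\ln a+\alpha\,\E_{P'_b}\max_j\ln Q'_j\le-H(\alpha)+\alpha\,\E_{P'_b}\max_j\ln Q'_j.
\]
Partition $\{\pm1\}^n$ according to which $j$ attains the maximum. Let cell $j$ have $P'_b$-probability $u_j$, and let $\mu_j$ be $P'_b$ conditioned on that cell. Then $\kappa_j=\kl(\mu_j\|P'_b)=\ln(1/u_j)$, so $\sum_ju_j\kappa_j\le s$. By \eqref{eq:merit} and Lemmas~\ref{lem:blocks} and~\ref{lem:tilt},
\[
\E_{\mu_j}\ln Q'_j\le-n\ln2+qI^*-\frac\gamma2W+O(\sqrt{q\kappa_j}+\kappa_j).
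\]
Average with weights $u_j$, use concavity and $s\le q$, and compare with \eqref{eq:bench}.
\end{proof}

\subsection{No Short List Finds the Structure}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s=\ln K$. With $C$ from Lemma~\ref{lem:list}, set
\[
\gamma=32C\sqrt{s/q},\qquad\alpha=\frac\eps{C\sqrt{qs}}.
\]
For small enough $c_d$, the assumption $\ln2\le s\le c_dn$ ensures that $q\ge100$, $s\le q/16$, $\gamma\le1/8$ and $\alpha\le1$.

Choose $b$ uniformly, and give the learner $m$ samples from $P_b$. Let $p_0$ be the block distribution with $\gamma=0$. Then
\[
\kl(p_{\pm1}\|p_0)\le\sum_y\frac{(p_{\pm1}(y)-p_0(y))^2}{p_0(y)}\le16\gamma^2.
\]
So the mutual information between $b$ and the learner's output is at most $16m\alpha q\gamma^2$.

If the output were independent of $b$, Hoeffding's inequality would give $\Pr[W\le q/4]\le Ke^{-q/8}\le e^{-q/16}$. Data processing for this event, as in Fano's inequality, shows that the actual probability satisfies
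\[
\Pr[W\le q/4]\le\frac{16m\alpha q\gamma^2+\ln2}{q/16}.
\]
This is at most $1/4$ whenever
\[
m\le\frac1{2048\,\alpha\gamma^2}=\Theta\Big(\frac{n^{3/2}}{\eps\sqrt s}\Big).
\]
In that case $W>q/4$ with probability at least $3/4$, and $\E W\ge3q/16$. By Lemma~\ref{lem:list}, the excess is at least $3\eps$ with probability at least $3/4$, and its expectation is at least $2\eps$. Both statements hold on average over $b$, so each holds for some $b$.
\end{proof}

\begin{rem}
For $K=1$, take $s=0$, $\alpha=1$ and $\gamma=32\eps/q$. For large $n$, the same proof gives the bound $\Omega(n^2/\eps^2)$ for every $d$. Also, the benchmark DAGs of Lemma~\ref{lem:blocks} all lie inside one graph of bounded degree. So Theorem~\ref{thm:lower} holds for a family with $N=O(n)$, and Theorem~\ref{thm:many}(ii) is tight for that family.
\end{rem}

\section{Discussion}

\paragraph*{Conclusion}
Averaging over graph structures saves samples in two separate ways. Using a second graph removes the need to break near ties, and lowers the cost from $n^2/\eps^2$ to $n^{3/2}/\eps$. This saving is available from any exact structure optimizer. Lowering the cost to $n/\eps$ requires hedging many ties at once, and $K$ graphs gain only a factor of $\sqrt{\log K}$. For learners that mix nets from the benchmark class, an implicit representation of a very large mixture is therefore necessary for the optimal rate.

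\end{document}
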